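# Optimal Non-Log-Concave Sampling under State-Dependent Heavy-Tailed Martingale Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher information (FI) guarantees for non-log-concave sampling are known when the gradient noise has only a finite $p$-th moment, $1<p\le2$, that may grow with the state (the BG-$p$ condition). The known oracle bounds are large and have no matching lower bounds. We determine the minimax complexity, up to logarithmic factors, when BG-$p$ holds conditionally on the past and the noise dominates the cost. Let $q=p/(p-1)$. For an $L$-smooth potential and initial KL divergence $K_0$, reaching FI at most $\varepsilon$ takes
$$\widetilde\Theta\big(K_0\sqrt L\,\sigma^q\,\varepsilon^{-(q+1)/2}\big)$$
oracle calls, where $\sigma$ is the noise scale at distance $K_0/\sqrt\varepsilon$ from the initialization. For $K_0\asymp d$, this replaces $d^2\varepsilon^{-3}$ by $d\,\varepsilon^{-3/2}$ under bounded variance, and $d^5\varepsilon^{-5}$ by $d^3\varepsilon^{-5/2}$ under Blum–Gladyshev noise. A clipped Langevin method with constant expected batch size attains the bound. The matching lower bound holds for all randomized algorithms and uses an oracle with memory. For independent oracle calls, the upper bound still applies, and we prove that its leading term has the optimal dependence on $K_0$ and $\sigma$.

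## 1 Introduction

We study how many stochastic gradients are needed to sample from $\pi\propto e^{-V}$ on $\mathbb R^d$ when $V$ is smooth but not convex. Global mixing can then take exponential time. Balasubramanian et al. (2022) therefore proposed to ask for a law with small relative Fisher information, which corresponds to a small gradient in non-convex optimization.

With exact gradients, the optimal accuracy dependence is $\varepsilon^{-1+o(1)}$ (Chewi et al., 2023; Chewi and Wibisono, 2026). With noisy gradients, the known rates are much slower. Bounded variance gives $\mathcal O(d^2\varepsilon^{-3})$. Sub-Gaussian noise, together with a moment assumption on the iterates, gives $\mathcal O(d^{5/2}\varepsilon^{-2})$ (Das et al., 2023). Motivated by measurements in language-model fine-tuning, Sahin et al. (2026a) introduced the BG-$p$ oracle, whose noise is both heavy-tailed and state dependent. Their bound is $\mathcal O(d^5\varepsilon^{-5})$ for $p=2$ and grows as $p$ decreases. How much of this cost is caused by the noise, and how much by the method?

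Their analysis makes every gradient estimate accurate in mean square, which requires large batches. A sampler should be able to do better, because Brownian motion can absorb centered errors. However, keeping the clipping bias small forces us to retain errors far larger than one Brownian increment. These errors must be absorbed over many steps of a nonlinear diffusion.

Lower bounds face a different obstacle. The hard instances of stochastic optimization hide information at length scale $\sqrt\varepsilon/L$. When $\varepsilon\ll L$, thermal fluctuations cross that scale for free.

### 1.1 Contributions

- **A faster robust sampler.** Cyclic robust Langevin Monte Carlo (CR-LMC) uses $\mathcal O(1)$ expected calls per step and allows any martingale noise satisfying BG-$p$. Its leading term has no explicit dimension factor (Theorem 3.1).
- **A matching lower bound.** Under martingale noise, no algorithm improves on this term in any parameter, apart from logarithms (Theorem 3.2). The hard potential contains a random layered graph, and the noise hides which edges lead toward its exit.
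- **Independent calls.** In the original model of Sahin et al. (2026a), we prove a lower bound with the same dependence on $K_0$ and on the noise parameters. It is smaller by a factor $\sqrt{L/\varepsilon}$ (Theorem 3.4).

The table compares leading terms for $K_0\asymp d$, with $B$ and $G$ as in Assumption 2.2.

| Noise | Sahin et al. (2026a) | This paper |
|---|---|---|
| $p=2$, $B=0$ | $GL^2d^2\varepsilon^{-3}$ | $G\sqrt L\,d\,\varepsilon^{-3/2}$ |
| $p=2$, $B>0$ | $BL^3d^5\varepsilon^{-5}$ | $B\sqrt L\,d^3\varepsilon^{-5/2}$ |
| $p\le2$, $B=0$ | $G^{q-1}L^2d^2\varepsilon^{-2-q/2}$ | $G^{q-1}\sqrt L\,d\,\varepsilon^{-(q+1)/2}$ |
| $p\le2$, $B>0$ | $B^{q-1}L^{2+q/2}(d/\varepsilon)^{2+3q/2}$ | $B^{q-1}\sqrt L\,d^{q+1}\varepsilon^{-q-1/2}$ |

## 2 Preliminaries

**Notation:** We write $\mathrm{KL}(\mu)=\mathrm{KL}(\mu\|\pi)$ and $\mathrm{FI}(\mu)=4\int\|\nabla\sqrt{\mathrm d\mu/\mathrm d\pi}\|^2\,\mathrm d\pi$. The 2-Wasserstein distance is $\mathcal W$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change between lines.

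**Langevin Sampling:** Let $(P_t)$ be the semigroup of $\mathrm dX_t=-\nabla V(X_t)\,\mathrm dt+\sqrt2\,\mathrm dW_t$. Fix an accuracy $0<\varepsilon\le L$ and a reference point $x_{\rm ref}$.

**Assumption 2.1.** The function $e^{-V}$ is integrable and $\nabla V$ is $L$-Lipschitz. The initial point $X_0\sim\mu_0$ satisfies $\mathrm{KL}(\mu_0)\le K_0$ and $\mathbb E\|X_0-x_{\rm ref}\|^2\le M$, where $K_0\ge1$ and $M\ge2d/L$.

**Oracles:** An oracle is a randomized procedure that sees only the queries and may keep an internal state.

**Assumption 2.2 (Conditional BG-$p$ oracle).** Let $1<p\le2$, $B\ge0$ and $G>0$. Conditionally on the past, the answer $\mathcal G$ to a query $x$ satisfies
$$\mathbb E\,\mathcal G=\nabla V(x),\qquad \mathbb E\|\mathcal G-\nabla V(x)\|^p\le s_p(x)^p:=B\|x-x_{\rm ref}\|^p+G .$$

This is the martingale-difference formulation customary in stochastic approximation (Robbins and Siegmund, 1971). We call an oracle *independent* if the conditional law of its answer depends only on $x$. Independent oracles are those considered by Sahin et al. (2026a). Set
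$$q=\frac p{p-1},\qquad R=\sqrt M+\frac{K_0}{\sqrt\varepsilon},\qquad \sigma=(BR^p+G)^{1/p}.$$

**Complexity:** An algorithm knows all these parameters. It is *correct* if the law of its output has FI at most $\varepsilon$ on every instance satisfying both assumptions. Let $Q^\star$ be the smallest worst-case expected number of calls of a correct algorithm. Define $Q^\star_{\rm ind}\le Q^\star$ in the same way, allowing only independent oracles.

## 3 Methods

We first describe the sampler, then the matching lower bound, and finally the lower bound for independent oracles.

### 3.1 Cyclic Robust LMC

Rescaling space preserves $K_0$, $L/\varepsilon$, $\sigma^2/\varepsilon$ and $LM$, so we describe the method for $L=1$. Take absolute constants $c_*$ small and then $C_*$ large. Put $\Gamma=C_*\sqrt{d+K_0}$ and $\bar\sigma=C_*\sigma$. Let $J$ be the least positive integer with $2^J\ge J\Gamma^2/(c_*\varepsilon)$, and set
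$$\delta^2=\frac{c_*\varepsilon}J,\quad A=\Big(\frac{\bar\sigma}\delta\Big)^{q-1},\quad N=\Big\lceil4\Big(A\bar\sigma+\frac{\bar\sigma}\delta+\frac\Gamma{\delta^{2/3}}\Big)\Big\rceil,\quad T=\Big\lceil\frac{K_0}{c_*\varepsilon}\Big\rceil .\tag{1}$$

We use the centering and residual clipping of Sahin et al. (2026a). Let $\mathsf C(y)$ be a geometric median of five fresh calls at $y$. With $b$ further calls, define
$$\widehat{\mathcal G}_b(y)=\mathsf C(y)+\frac1b\sum_{i=1}^b\mathrm{clip}_{As_p(y)}\big(\mathcal G_i-\mathsf C(y)\big),$$
where $\mathrm{clip}_\lambda$ is the projection onto the ball of radius $\lambda$.

A *cycle of length $s$* has $N$ steps. Let $r_k=s(1-k/N)^2$ be the remaining time and $h_k=r_k-r_{k+1}$. Step $k$ draws a fresh Brownian motion $W^k$ and $\theta_k\sim\mathrm{Unif}[0,1]$, and makes a randomized midpoint update (Shen and Lee, 2019):
$$\begin{aligned}Y_k&=X_k-\theta_kh_k\,\mathsf C(X_k)+\sqrt2\,W^k_{\theta_kh_k},\\ X_{k+1}&=X_k-h_k\,\widehat{\mathcal G}_{b_k}(Y_k)+\sqrt2\,W^k_{h_k},\qquad b_k=\lceil s_p(Y_k)/\bar\sigma\rceil .\end{aligned}\tag{2}$$

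CR-LMC has three phases.

1. Draw $I$ uniformly from $\{1,\dots,T\}$ and run $I$ cycles of length $1/8$.
2. Run one cycle of each length $2^{-j}/8$, for $j=1,\dots,J$. Call the last length $s_*$ and the resulting point $X$.
3. Draw $t\sim\mathrm{Unif}[s_*,2s_*]$ and output $X-t\,\widehat{\mathcal G}_b(X)+\sqrt2\,W_t$, where $b=\lceil As_p(X)/\delta\rceil$.

The steps shrink within a cycle so that each retained gradient error moves the iterate by less than the remaining diffusion length. The error then contributes only at second order in Wasserstein distance. The last two phases convert Wasserstein accuracy into an FI bound.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, the output of CR-LMC has FI at most $\varepsilon$. Its expected number of oracle calls is at most*
$$\Big(C\log\frac{(d+K_0)L}\varepsilon\Big)^{q}K_0\left[\frac{\sqrt L\,\sigma^q}{\varepsilon^{(q+1)/2}}+\frac{L\sigma}{\varepsilon^{3/2}}+\sqrt{d+K_0}\,\Big(\frac L\varepsilon\Big)^{4/3}\right].$$

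The proof is in Appendix A.2.

**Remark 1.** In optimization with initial gap $K_0$ and noise scale $\sigma$, reaching squared gradient norm $\varepsilon$ takes order $K_0L\sigma^q\varepsilon^{-1-q/2}$ calls (Zhang et al., 2020; Arjevani et al., 2023). The leading term above is smaller by a factor $\sqrt{L/\varepsilon}$.

### 3.2 A Matching Lower Bound

Let
$$n=10+\big\lceil(K_0L/\varepsilon)(1+\sigma/\sqrt\varepsilon)^q\big\rceil,\qquad\ell=\log n .$$
For a sufficiently large absolute constant $C_1$, the lower bounds assume
$$\ell^{C_1}\le K_0\le d,\qquad L/\varepsilon\ge\ell^{C_1}.\tag{3}$$

**Theorem 3.2.** *Under (3),*
$$Q^\star\ge\ell^{-Cq}\,\frac{K_0\sqrt L\,\sigma^q}{\varepsilon^{(q+1)/2}}.$$
*This holds even if the algorithm knows $\mu_0$.*

The proof is in Appendix A.3. Up to logarithms, the hard density consists of $K_0$ stages. Each stage is a network of tubes forming a random graph with $\sqrt{L/\varepsilon}$ layers. A law with small FI must put mass on the top layer of the last stage.

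The oracle slightly weakens each edge that is first discovered from below. Edge strengths are exponentially distributed, so memorylessness makes weakened edges look like all others. A few upward edges disappear, and every exploration path acquires a downward drift. Rare large answers restore unbiasedness, but each reveals only local information. An algorithm needs about one such answer per layer, at a cost of $(\sigma/\sqrt\varepsilon)^q$ calls each.

**Corollary 3.3.** *Suppose that (3) holds and $\sigma^2\ge L\max\{1,\sqrt d\,(\varepsilon/L)^{1/6}\}$. Then, up to factors polylogarithmic in $n$ and $d$ for fixed $p$,*
$$Q^\star\asymp\frac{K_0\sqrt L}{\varepsilon^{(q+1)/2}}\Big[G+B\Big(\sqrt M+\frac{K_0}{\sqrt\varepsilon}\Big)^p\Big]^{q-1}.$$

*Proof.* Since $\sigma^2\ge\varepsilon$, the first term in the bracket of Theorem 3.1 is at least $\sqrt L\sigma^2\varepsilon^{-3/2}$. By hypothesis, this dominates the other two terms up to a constant. ∎

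**Remark 2.** If $B>0$, then $\sigma^2\ge B^{2/p}d/L$. The condition on $\sigma$ is therefore automatic once $d\ge L^4B^{-4/p}$.

### 3.3 Independent Oracles

**Theorem 3.4.** *Under (3), $Q^\star_{\rm ind}\ge\ell^{-Cq}K_0\,\sigma^q\varepsilon^{-q/2}$.*

The proof is in Appendix A.4. In particular, the powers of $d$, $B$ and $G$ in the last column of the table are necessary for independent oracles too.

## 4 Conclusion

We determined the noise-dominated complexity of FI sampling under conditional BG-$p$ noise, jointly in the accuracy, smoothness, initialization and noise parameters. A clipped Langevin method attains it with constant expected batch size in all but its last step.

The factor $\sqrt{L/\varepsilon}$ in the lower bound uses the oracle's memory, so we do not claim that the accuracy exponent is optimal for independent oracles. The upper bound assumes global smoothness, and we have not extended it to generalized smoothness.

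## A Proofs

### A.1 Conventions and cited inequalities

In A.1 and A.2 we take $L=1$, and all laws called $\mu$ or $\nu$ have finite second moments. We use four known results.

**(F1) Gradient-flow estimates.** The semigroup is the Wasserstein gradient flow of the $(-1)$-convex functional KL, whose squared slope is FI (Ambrosio et al., 2008, Chapters 10–11). Let $\mathrm{KL}(\nu)<\infty$ and $E_s=1-e^{-s}$. The a priori estimate of Muratori and Savaré (2020, Theorem 3.5) is
$$\tfrac{e^{-s}}2\mathcal W^2(\mu P_s,\nu)+E_s[\mathrm{KL}(\mu P_s)-\mathrm{KL}(\nu)]+\tfrac{E_s^2}2\mathrm{FI}(\mu P_s)\le\tfrac12\mathcal W^2(\mu,\nu).$$
The HWI inequality is $\mathrm{KL}(\nu)-\mathrm{KL}(\mu)\le\mathcal W(\mu,\nu)\sqrt{\mathrm{FI}(\nu)}+\frac12\mathcal W^2(\mu,\nu)$.

**(F2) Gradient moment.** $\mathbb E_\nu\|\nabla V\|^2\le\mathrm{FI}(\nu)+2d$ (Balasubramanian et al., 2022).

**(F3) KL dissipation** (Sahin et al., 2026a, Appendix A). If $\mathrm dX_t=F_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$ has progressive drift and laws $\mu_t$, then
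$$\mathrm{KL}(\mu_s)+\tfrac34\int_0^s\mathrm{FI}(\mu_t)\,\mathrm dt\le\mathrm{KL}(\mu_0)+\int_0^s\mathbb E\|F_t+\nabla V(X_t)\|^2\,\mathrm dt .$$

**(F4) Semigroup estimates.** Let $V$ be smooth, $0<t\le1$ and $\phi$ bounded. Put $[\phi]_t=(P_t|\phi|^{3/2})^{2/3}$.

- Bismut's formula (Elworthy and Li, 1994) and Hölder's inequality give $\|\nabla P_t\phi\|\le Ct^{-1/2}[\phi]_t$.
- Wang's Harnack inequality with exponent $4/3$ gives $[\phi]_t(y)^2\le CP_t(\phi^2)(x)$ for $\|x-y\|\le\sqrt t$.
- The local log-Sobolev inequality and the Otto–Villani theorem give $\mathcal W^2(\nu,\delta_xP_t)\le Ct\,\mathrm{KL}(\nu\|\delta_xP_t)$.

For the last two, see Bakry et al. (2014, Sections 5.5, 5.6 and 9.6).

Now let $s\le1/8$. Dividing (F1) by $E_s\in[s/2,s]$ gives
$$\mathrm{KL}(\mu P_s)+\tfrac s4\mathrm{FI}(\mu P_s)+\tfrac1{4s}\mathcal W^2(\mu P_s,\nu)\le\mathrm{KL}(\nu)+\tfrac1s\mathcal W^2(\mu,\nu).\tag{4}$$
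Inserting HWI into (F1) and completing the square gives
$$\mathrm{FI}(\mu P_s)\le(1+4s)\,\mathrm{FI}(\nu)+4s^{-2}\,\mathcal W^2(\mu,\nu).\tag{5}$$
Finally, take $\mu=\nu$ in (4). Combining it with HWI, or with (F2) applied to $\nu P_{1/8}$, yields
$$\mathcal W(\nu,\nu P_s)\le8s\sqrt{\mathrm{FI}(\nu)},\qquad\mathbb E_\nu\|\nabla V\|^2\le C\big(d+\mathrm{KL}(\nu)\big).\tag{6}$$

### A.2 Proof of Theorem 3.1

We bound the estimator, show that the diffusion absorbs centered errors, and deduce the accuracy of one cycle. We then pass to FI. The constants $C$ below do not depend on $c_*$ or $C_*$.

#### A.2.1 The robust estimator

**Lemma A.1.** *Let $y$ be determined by the past. Put $e=\|\mathsf C(y)-\nabla V(y)\|$ and $S=s_p(y)+e^p/s_p(y)^{p-1}$. Then $\|e\|_{L^2}+\|S\|_{L^2}\le C\|s_p(y)\|_{L^2}$. Moreover,*
$$\widehat{\mathcal G}_b(y)=\nabla V(y)+\mathsf b+\frac1b\sum_{i=1}^b\xi_i,\qquad\|\mathsf b\|\le\frac{2\delta S}{\bar\sigma},$$
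*where the $\xi_i$ are martingale differences with $\|\xi_i\|\le2As_p(y)$ and conditional second moments at most $2A\delta S\,s_p(y)/\bar\sigma$.*

*Proof.* We bound the center as in Minsker (2015). Suppose three of the five calls lie within $u$ of $\nabla V(y)$. Minimality of the geometric median gives $3(e-2u)-2e\le0$, so $e\le6u$. Thus $e>t$ requires three errors larger than $t/6$. By successive conditioning, this has probability at most $10(6s_p(y)/t)^{3p}$. Hence the conditional moment $\mathbb Ee^{2p}$ is at most $Cs_p(y)^{2p}$, which proves the first claim.

Each residual has conditional $p$-th moment at most $2s_p(y)^{p-1}S$. Clipping at $\lambda$ changes its mean by at most $\lambda^{1-p}$ times this moment. The clipped second moment is at most $\lambda^{2-p}$ times this moment. Substitute $\lambda=As_p(y)$ and $A^{1-p}=\delta/\bar\sigma$. ∎

For the batch size in (2), the increments therefore satisfy
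$$\|\xi_i/b\|\le2A\bar\sigma,\qquad\mathbb E\big[\|\xi_i/b\|^2\mid\text{past}\big]\le2A\delta S/b.\tag{7}$$

#### A.2.2 Absorption of centered errors

**Lemma A.2.** *If $0<r\le1$, $\mathbb EZ=0$ and $\|Z\|\le\sqrt r$, then*
$$\mathcal W\big(\mathrm{Law}(x+Z)P_r,\ \delta_xP_r\big)\le C\,\mathbb E\|Z\|^2/\sqrt r .$$
*For any centered $Z$ with $\|Z\|\le z$, the distance is at most $Cz^2/\sqrt r$.*

*Proof.* Mollification approximates $\nabla V$ uniformly and preserves its Lipschitz constant. We may therefore assume that $V$ is smooth, with bounded derivatives of every order at least two.

For $\phi\in C_c^\infty$ and a unit vector $v$, differentiating the backward equation gives
$$\partial_vP_r\phi=P_{r/2}(\partial_vP_{r/2}\phi)-\int_0^{r/2}P_t\langle\nabla^2V\,v,\nabla P_{r-t}\phi\rangle\,\mathrm dt .$$
Apply the gradient estimate in (F4) twice to each term, and use $[[\phi]_u]_t=[\phi]_{t+u}$. This gives
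$$\|\nabla^2P_r\phi\|_{\rm op}\le C\Big(\frac1r+\int_0^{r/2}\frac{\mathrm dt}{\sqrt{t(r-t)}}\Big)[\phi]_r\le\frac Cr[\phi]_r .$$
Taylor's formula, $\mathbb EZ=0$ and the Harnack inequality now yield
$$|\mathbb EP_r\phi(x+Z)-P_r\phi(x)|\le\frac{C\,\mathbb E\|Z\|^2}r\sqrt{P_r(\phi^2)(x)} .$$
By duality, the $\chi^2$ divergence from $\delta_xP_r$ is at most $C(\mathbb E\|Z\|^2/r)^2$. The same bound holds for KL, and the transport inequality in (F4) proves the first claim.

For the second claim, only $z>\sqrt r$ remains. Synchronous coupling then gives the bound $e^rz\le Cz^2/\sqrt r$. ∎

#### A.2.3 Accuracy of one cycle

**Proposition A.3.** *Suppose a cycle of length $s\le1/8$ starts at a point $X_0$ with*
$$\|X_0-x_{\rm ref}\|_{L^2}\le C_*R,\qquad\|\nabla V(X_0)\|_{L^2}\le\Gamma .\tag{8}$$
*Then it makes at most $15N$ calls in expectation, and $\mathcal W(\mathrm{Law}(X_N),\mathrm{Law}(X_0)P_s)\le C\delta s$.*

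*Proof.* The mesh satisfies $h_k\le2s/N$ and $h_{N-1}=s/N^2$. For $k\le N-2$, it also satisfies $h_k\le2\sqrt{r_{k+1}}/N$.

*Moments.* We show by induction that $\|X_k-X_0\|_{L^2}\le\Gamma$ and $\|Y_k-X_0\|_{L^2}\le2\Gamma$. Since $\Gamma\le C_*R$, at such points $\|s_p\|_{L^2}\le4\bar\sigma$. Given the bound for $X_k$, Lemma A.1 gives
$$\|Y_k-X_k\|_{L^2}\le h_k(2\Gamma+C\bar\sigma)+\sqrt{2h_kd}\le\tfrac34\Gamma+C\delta\le\Gamma .$$
Next sum (2), using (7) and orthogonality of martingale differences:
$$\|X_{k+1}-X_0\|_{L^2}\le3s\Gamma+\sqrt{2sd}+C\delta s+Cs\sqrt{A\delta\bar\sigma/N}\le\tfrac78\Gamma+C\sqrt\delta\le\Gamma .$$
This closes the induction. It also gives $\mathbb Eb_k\le5$, which proves the bound on calls.

*An auxiliary chain.* Write $h=h_k$. Let $Z_{k,i}=-h\xi_i/b_k$ for $1\le i\le b_k$, and set
$$Z_{k,0}=\int_0^h\nabla V(X_k+\sqrt2W^k_u)\,\mathrm du-h\nabla V(X_k+\sqrt2W^k_{\theta_kh}).$$
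Given the past and $W^k$, the vector $Z_{k,0}$ is centered and has norm at most $3h\sup_{u\le h}\|W^k_u\|$.

Put $\widetilde X_0=X_0$. Let $\widetilde X_k(u)$ be the exact diffusion started at $\widetilde X_k$ and driven by $W^k$, and define
$$\widetilde X_{k+1}=\widetilde X_k(h)+\sum_{i=0}^{b_k}Z_{k,i}.$$

*The auxiliary chain is close to the diffusion in law.* Write $r=r_{k+1}$, so that $\mathrm{Law}(\widetilde X_k(h))P_r=\mathrm{Law}(\widetilde X_k)P_{r_k}$. For $k\le N-2$ and $i\ge1$, (7) gives $\|Z_{k,i}\|\le2hA\bar\sigma\le\sqrt r$.

First add $Z_{k,0}$. Then condition on the history through $\mathsf C(Y_k)$, which fixes $b_k$ and $S$, and add the other increments one at a time. Lemma A.2, the triangle inequality and convexity of $\mathcal W^2$ under mixing give
$$\mathcal W\big(\mathrm{Law}(\widetilde X_{k+1})P_r,\ \mathrm{Law}(\widetilde X_k)P_{r_k}\big)\le\frac{C(h^3d+h^2A\delta\bar\sigma)}{\sqrt r}\le Ch\Big(\frac d{N^2}+\frac{A\delta\bar\sigma}N\Big)\le C\delta h .$$
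For $k=N-1$, the distance is at most
$$\Big\|\sum_iZ_{k,i}\Big\|_{L^2}\le Ch\big(\sqrt{hd}+\sqrt{A\delta\bar\sigma}\big)\le CsN^{-3/2}\le C\delta s .$$
Summing over $k$ gives $\mathcal W(\mathrm{Law}(\widetilde X_N),\mathrm{Law}(X_0)P_s)\le C\delta s$.

*The algorithm is close to the auxiliary chain in $L^2$.* Put $Y_k(u)=X_k-u\,\mathsf C(X_k)+\sqrt2W^k_u$. Then
$$X_{k+1}-\widetilde X_{k+1}=X_k-\widetilde X_k+\int_0^h\big[\nabla V(\widetilde X_k(u))-\nabla V(Y_k(u))\big]\mathrm du-h\mathsf b_k+Z_k',$$
where $Z_k'=\int_0^h\nabla V(Y_k(u))\,\mathrm du-h\nabla V(Y_k)-Z_{k,0}$.

The $Z'_k$ are martingale differences with $\|Z_k'\|\le2h^2\|\mathsf C(X_k)\|$. Their partial sums thus have $L^2$ norm at most $Cs^2N^{-3/2}(\Gamma+\bar\sigma)\le C\delta s$.

The exact diffusion started at $X_k$ moves by at most $C\Gamma\sqrt h$ in $L^2$ during the step. It therefore stays within $Ch(\Gamma\sqrt h+\bar\sigma)\le C\delta$ of $Y_k(u)$. By synchronous coupling,
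$$\|\widetilde X_k(u)-Y_k(u)\|_{L^2}\le2\|\widetilde X_k-X_k\|_{L^2}+C\delta .$$
Hence $e_*=\max_k\|X_k-\widetilde X_k\|_{L^2}$ satisfies $e_*\le2se_*+C\delta s$, and so $e_*\le C\delta s$. ∎

#### A.2.4 From Wasserstein accuracy to Fisher information

Fix $I$. Let $t_i$ be the length of cycle $i$ and $\mu_i$ the law after it. Put $\nu_i=\mu_{i-1}P_{t_i}$ and $\nu_0=\mu_0$.

*Condition (8) persists.* It holds initially by (6). If it holds at the start of cycles $1,\dots,i$, then $\mathcal W(\mu_j,\nu_j)\le C\delta t_j$ for $j\le i$. Sum (4), using $t_j\le2t_{j+1}$ and $\sum_jt_j\le T$:
$$\mathrm{KL}(\nu_i)+\sum_{j\le i}\Big[\frac{t_j}4\mathrm{FI}(\nu_j)+\frac{\mathcal W^2(\nu_j,\nu_{j-1})}{4t_j}\Big]\le K_0+C\delta^2T\le CK_0 .\tag{9}$$
Cauchy–Schwarz gives $\mathcal W(\mu_i,\mu_0)\le C\sqrt{K_0T}\le CK_0/\sqrt{c_*\varepsilon}$. By (6), $\mathbb E_{\mu_i}\|\nabla V\|^2\le C(d+K_0)$. Thus $\mu_i$ satisfies (8) when $C_*$ is large enough in terms of $c_*$.

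*The first two phases.* By (9), the average of $\mathrm{FI}(\nu_I)$ over $I$ is at most $CK_0/T$. Applying (5) through the second phase gives
$$\mathrm{FI}(\nu_{I+J})\le C\big(\mathrm{FI}(\nu_I)+J\delta^2\big).$$

*The last step.* Write $\nu=\nu_{I+J}$ and $s=s_*\le\delta^2/\Gamma^2$. By Lemma A.1, the final batch satisfies $\|\widehat{\mathcal G}_b(X)-\nabla V(X)\|_{L^2}\le C\delta$. Couple $X'\sim\nu$ with $X$ so that $\|X'-X\|_{L^2}\le C\delta s$, and define
$$X'_t=X-t\,\widehat{\mathcal G}_b(X)+\sqrt2W_t+(1-t/s)_+(X'-X),\qquad0\le t\le2s .$$
This process starts from $\nu$. For $t\ge s$, its law $\nu'_t$ is the law of the output given $t$ and $I$.

Since $\|X'_t-X\|_{L^2}\le C\delta$, its drift is within $C\delta$ of $-\nabla V(X'_t)$ in $L^2$. Synchronous coupling and (6) give $\mathcal W(\nu,\nu'_{2s})\le Cs(\sqrt{\mathrm{FI}(\nu)}+\delta)$. By (F3) and HWI,
$$\frac34\int_s^{2s}\mathrm{FI}(\nu'_t)\,\mathrm dt\le\mathrm{KL}(\nu)-\mathrm{KL}(\nu'_{2s})+Cs\delta^2\le Cs\big(\mathrm{FI}(\nu)+\delta^2\big).$$
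By convexity, the output has FI at most $C(K_0/T+J\delta^2)\le Cc_*\varepsilon\le\varepsilon$.

*Oracle count.* The cycles use at most $15N(T+J)$ expected calls. The last step uses at most $6+4A\bar\sigma/\delta=\mathcal O(N(T+J))$. Substitute (1), note that $J=\mathcal O(\log((d+K_0)/\varepsilon))$, and undo the rescaling. ∎

### A.3 Proof of Theorem 3.2

We construct a random potential, show where any law with small FI must put its mass, and build an oracle that hides this region. Condition (3) lets us assume that $n$ exceeds any fixed constant.

#### A.3.1 The hard instance

Let $m=\lceil C_2\ell\rceil$ for a large absolute constant $C_2$. Rescale space so that $L=C_0m^4$, with $C_0$ from Lemma A.4. Set
$$K=\Big\lfloor\frac{K_0}{m^4}\Big\rfloor,\quad H=8\Big\lfloor\frac{c_0}{\sqrt{m\varepsilon}}\Big\rfloor,\quad\beta=\frac{8\ell}H,\quad\gamma=20\sqrt\varepsilon,\quad D=\frac{K_0}{12\gamma},\quad u_0=\frac{\sqrt M}2,$$
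where $c_0$ is a small absolute constant. By (3), we have $K\ge1$, $H\ge8$, $KH\le n$, $\gamma\le1$ and $D\ge K$.

**Graphs.** Each stage $j=1,\dots,K$ has an independent random multigraph.

- It has layers $0,\dots,H$, each with $n^{10}$ vertices. One fixed vertex of layer $0$ is the *root*.
- Each pair of vertices in consecutive layers receives an independent Poisson process of intensity $mn^{-10}e^{-a}\,\mathrm da$ on $(0,\infty)$. So does each unordered pair within layer $0$, including loops. Each point $a$ is an edge with *mark* $a$.
- Each vertex $v$ has an independent uniform position $z_v$ on the sphere of radius $10$ in $\mathbb R^m$.

The instance is *good* if every stage has the following properties.

1. Distinct vertices satisfy $|\langle z_v,z_{v'}\rangle|\le10$.
2. Every vertex meets at most $4m$ edges.
3. Consecutive layers are joined by a perfect matching of edges with marks at least $1$.

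For large $C_2$, the instance is good with probability at least $0.99$. The first two properties follow from spherical and Poisson tail bounds. For the third, an eligible pair has such an edge with probability at least $mn^{-10}/4$. By Hall's theorem, a given pair of layers fails with probability at most $2\sum_{k\ge1}(n^{20}e^{-m/8})^k$.

**Densities.** Put $\alpha=121m^2$. On $\mathbb R^m$, define
$$\rho(x)=e^{-m^2\|x\|^2},\qquad\kappa(x)=(1-\|x\|^2)_+^{m^2}\le\rho(x).$$
For an edge $e$, let $\kappa_e$ be the average of $\kappa(\cdot-z)$ over the segment joining its endpoints. Its weight is $w(a_e)$, where
$$w(a)=\frac{e^{\alpha\min\{a,1\}}-1}{e^\alpha-1}\quad(a>0),\qquad w(a)=0\quad(a\le0).$$
The *entrance* $\iota_j$ is the average of $\kappa(\cdot-z)$ over the segment from $0$ to the root of stage $j$. With sums taken over stage $j$, let
$$\lambda_j=\rho+\sum_ew(a_e)\kappa_e,\qquad\tau_j=n^3\sum_{v\text{ in layer }H}\kappa(\cdot-z_v),\qquad\chi_j=\frac{\tau_j}{\lambda_j+\tau_j},\qquad\chi_0=1 .$$
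Define
$$F_j=(\lambda_j+\tau_j)(x_j)+\chi_{j-1}(x_{j-1})\,\iota_j(x_j),\qquad\Phi_j=\log\frac{F_j}{\rho(x_j)},\qquad\Phi=\sum_{j=1}^K\Phi_j .$$
Thus the entrance of a stage is open only when the preceding block is near a top vertex. On a good instance, $\tau_j\iota_j=0$, and the tubes and bumps of one stage have total weight at most $n^{14}\le e^\alpha$.

**Potential.** Write a point of $\mathbb R^d$ as $(u,x_1,\dots,x_K,y)$, with $u\in\mathbb R$ and $x_j\in\mathbb R^m$. Let $\psi$ increase smoothly from $0$ to $1$ on $[u_0+D,u_0+2D]$, with $|\psi^{(i)}|\le CD^{-i}$ for $i=1,2$. Set
$$V=-\gamma u+\tfrac12\operatorname{dist}\big(u,[u_0,u_0+3D]\big)^2+m^2\sum_j\|x_j\|^2+\tfrac L2\|y\|^2-\psi(u)\Phi(x).\tag{10}$$
Take $x_{\rm ref}=0$ and $\mu_0=\mathcal N((u_0,0,\dots,0),I_d/L)$. The slope in $u$ moves the target to a region where the permitted noise has size of order $\sigma$.

**Lemma A.4.** *There is an absolute constant $C_0$ such that every good instance satisfies Assumption 2.1, provided that $L\ge C_0m^4$ and $\log L=\mathcal O(\ell)$.*

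*Proof.* Let $i\in\{1,2\}$. Considering separately $\kappa\ge e^{-5\alpha}$ and $\kappa<e^{-5\alpha}$ gives
$$\|\nabla^i\kappa\|\le Cm^{2i}\kappa^{1-2/m^2}\le Cm^{2i}(\kappa+e^{-5\alpha}).\tag{11}$$
Any nonnegative mixture $f$ of translates of $\kappa$ with total weight at most $e^\alpha$ therefore satisfies $\|\nabla^if\|\le Cm^{2i}(f+e^{-4\alpha})$.

All tubes and bumps vanish outside the ball of radius $11$. Inside this ball, $\rho\ge e^{-\alpha}$ and $\|\nabla^i\rho\|\le Cm^{2i}\rho$. The product and quotient rules give, successively,
$$\|\nabla^i(\lambda_j+\tau_j)\|\le Cm^{2i}(\lambda_j+\tau_j),\quad\|\nabla^i\chi_j\|\le Cm^{2i}(\chi_j+e^{-3\alpha}),\quad\|\nabla^iF_j\|\le Cm^{2i}F_j$$
for $\|x_j\|\le11$. Since $\Phi_j=0$ elsewhere, we have everywhere
$$0\le\Phi_j\le Cm^2,\qquad\|\nabla^i\Phi_j\|\le Cm^{2i}.\tag{12}$$
Each block appears in at most two terms of $\Phi$. Hence $\Phi\le CKm^2$, $\|\nabla\Phi\|\le C\sqrt Km^2$ and $\|\nabla^2\Phi\|_{\rm op}\le Cm^4$. As $D\ge K$, the gradient of (10) is $L$-Lipschitz for large $C_0$.

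The second moment of $\mu_0$ is $M/4+d/L\le M$. Let $\pi_0$ be the target obtained by deleting $\Phi$. Computing coordinate by coordinate gives
$$\mathrm{KL}(\mu_0\|\pi_0)\le3\gamma D+\log(C/\gamma)+\tfrac12(1+Km)\log L .$$
Adding $\Phi\ge0$ increases this divergence by at most $\log\mathbb E_{\pi_0}e^\Phi\le K\log(1+n^{14})$. The total is at most $K_0/4+CKm\ell\le K_0$. ∎

#### A.3.2 Small Fisher information forces the last stage

**Lemma A.5.** *On a good instance, every $f\in C_c^\infty(\mathbb R^m)$ satisfies*
$$\int f^2(\lambda_j+\iota_j)\le CmH^2\int\|\nabla f\|^2(\lambda_j+\iota_j)+\frac{CmH}{n^3}\int f^2\tau_j .$$

*Proof.* Let $Z=\int\kappa$ and $\bar f(z)=Z^{-1}\int f\,\kappa(\cdot-z)$. Write $\mathcal E_e=\int\|\nabla f\|^2\kappa_e$, and treat the entrance as an edge of weight one.

By Jensen's inequality, any two points on the segment of $e$ satisfy
$$Z|\bar f(z)-\bar f(z')|^2\le400\,\mathcal E_e .\tag{13}$$
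The densities proportional to $\kappa$ and $\rho$ are $2m^2$-strongly log-concave, so their Poincaré constants are at most one. Together with (13), this gives, for either endpoint $z$ of $e$,
$$\int f^2\kappa_e\le2Z\bar f(z)^2+C\mathcal E_e .$$

At least half the mass of $\rho$ lies in $\{\|x\|^2\le1/m\}$, where $\kappa\ge\rho/e$. Thus $\int\rho\le CZ$. Since also $\kappa\le\rho$, the Poincaré inequality for $\rho$ gives
$$\int f^2\rho\le CZ\bar f(0)^2+C\int\|\nabla f\|^2\rho .$$
Along the entrance, (13) bounds $\bar f(0)$ in terms of the value at the root. Using the degree bound, we obtain
$$\int f^2(\lambda_j+\iota_j)\le Cm\,Z\sum_v\bar f(z_v)^2+C\int\|\nabla f\|^2(\lambda_j+\iota_j).$$

The matchings partition the vertices into paths of $H$ edges of weight one. If $v$ lies on a path $\Pi$ with top vertex $v^*$, then (13) gives
$$Z\bar f(z_v)^2\le2\int f^2\kappa(\cdot-z_{v^*})+CH\sum_{e\in\Pi}\mathcal E_e .$$
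Sum this over the $H+1$ vertices of every path. ∎

**Proposition A.6.** *On a good instance, $\mathrm{FI}(\mu)\le\varepsilon$ implies $\mu(\tau_K(x_K)>0)\ge1/2$.*

*Proof.* Let $\varphi(u)$ equal $1$ up to $u_0+2D$, decrease linearly to $0$ at $u_0+3D$, and vanish afterwards. Integration by parts gives $\mathbb E_\mu[\varphi'-\varphi\,\partial_uV]\le\sqrt\varepsilon$. Since $-\partial_uV\ge\gamma$ on the support of $\varphi$,
$$\mu(u\le u_0+2D)\le\frac{\sqrt\varepsilon+1/D}\gamma\le\frac1{10}.$$

On $\{u>u_0+2D\}$, the dependence of $\pi$ on $x$ is proportional to $\prod_jF_j$. Expand this product, using $\chi_j\iota_j=0$ and $\chi_j(\lambda_j+\tau_j)=\tau_j$. The result is a sum over all ways to choose one of $\lambda_j,\iota_j,\tau_j$ in each block, subject to one rule: for $j\ge2$, choosing $\iota_j$ requires choosing $\tau_{j-1}$.

Regard these choices as latent variables. Extend $\mu$ to them using the same density $f^2=\mathrm d\mu/\mathrm d\pi$. Let $E_j$ be the event that $u>u_0+2D$, that block $j-1$ chooses $\tau_{j-1}$, and that block $j$ does not choose $\tau_j$. The middle condition is void for $j=1$.

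Fix the other coordinates and choices compatibly with $E_j$. Block $j+1$ does not choose its entrance, so all three choices for block $j$ are allowed. Lemma A.5, extended by density to Sobolev functions, gives
$$\mu(E_j)\le CmH^2\int\|\nabla_{x_j}f\|^2\,\mathrm d\pi+\frac{CmH}{n^3}.$$
If $u>u_0+2D$ and $\tau_K(x_K)=0$, then some $E_j$ occurs. Therefore
$$\mu(\tau_K(x_K)=0)\le\tfrac1{10}+CmH^2\varepsilon+CmKHn^{-3}\le\tfrac12$$
for small $c_0$. ∎

#### A.3.3 The oracle

Let $\zeta=C_3\beta m^5$, with $C_3$ large, and $\eta=\min\{1,(480\zeta/\sigma)^q\}$.

The following game keeps a current stage $j$, initially $1$. All data of earlier stages are public. Some vertices of stage $j$ are *known*, meaning that their positions and parents are public. Their layers are not disclosed. At the start of a stage, only its root is known.

A query is processed in four steps.

1. **Select** the known vertex $v$ maximizing $\langle x_j,z_v\rangle$, breaking ties by order of discovery.
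2. **Open** $v$, if it has not been opened. Its *child edges* are its incident edges other than the one through which it was found. A child edge has sign $\omega_e=1$ if it leads up, and $\omega_e=-1$ otherwise. Its *apparent mark* is $\tilde a_e=a_e-\beta\mathbf 1\{\omega_e=1\}$, and it is *visible* if $\tilde a_e>0$. Publish the apparent marks of visible edges in increasing order. Their endpoints become known.
3. **Form two gradients.** In (10), keep the earlier stages, the entrance $\iota_j$ and the edges incident to $v$. Delete all other tubes and bumps. Let $g$ be the gradient of this potential at the query. Let $\tilde g$ be the same gradient computed with apparent marks in stage $j$.
4. **Toss a coin** with heads probability $\eta$. On tails, answer $\tilde g$. On heads, answer $\tilde g+(g-\tilde g)/\eta$ and *audit* $v$ and its parent, if any. An audit publishes the signs and marks of all child edges, and their endpoints become known.

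After $H/8$ heads in a stage, all its data become public and the next stage begins. Every answer is a function of the query and of public information.

The game *fails* in any of the following cases. Each is decided before the coin is tossed.

- **(a)** The selected vertex lies in layer $H$.
- **(b)** A new child edge leads to the root or to an endpoint of another examined edge, visible or not.
- **(c)** For some $i\ge j$, we have $\|x_i\|\le11$ and $\langle x_i,z_{v'}\rangle\ge30$ for a vertex $v'$ of stage $i$ that was not known before the query.

The oracle follows the game until it fails or completes all stages. From then on, it returns exact gradients.

**Lemma A.7.** *On a good instance, this oracle satisfies Assumption 2.2. At every query that the game processes without failure, $\tau_K(x_K)=0$.*

*Proof.* Suppose a block lies within distance $1$ of an edge segment. By near-orthogonality, its inner product with one endpoint is at least $50-5-10=35$. Its inner product with any third vertex is at most $20$.

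If (c) does not occur, the first of these endpoints is known. Hence the edge belongs to stage $j$ and is incident to the selected vertex. In the same way, a query in a top bump of a stage $i\ge j$ would cause (a) or (c). Thus $\tau_i(x_i)=\chi_i(x_i)=0$ for $i\ge j$, and later entrances contribute nothing. The deleted terms are nonnegative and vanish at the query, so their gradients vanish too. This proves $g=\nabla V$.

To compare $g$ with $\tilde g$, interpolate the marks linearly with a parameter $\theta\in[0,1]$. Only $F_j$ changes, and only when $\|x_j\|\le11$. We have $|w'|\le\alpha(w+2e^{-\alpha})$, at most $4m$ edges are involved, and $F_j\ge e^{-\alpha}$. With (11), these facts give
$$|\partial_\theta F_j|\le C\beta m^3F_j,\qquad\|\nabla\partial_\theta F_j\|\le C\beta m^5F_j .$$
Also $\|\nabla F_j\|\le Cm^2F_j$, as in Lemma A.4. Hence $\|g-\tilde g\|\le\zeta$.

Moreover, $g=\tilde g$ unless $u>u_0+D\ge R/240$, and in that region $s_p\ge\sigma/240$. The answer has conditional mean $g$, and it is exact if $\eta=1$. Otherwise, its centered $p$-th moment is at most $2\eta^{1-p}\zeta^p\le(\sigma/240)^p$. ∎

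#### A.3.4 The graph remains hidden

**Lemma A.8.** *For any algorithm, the game on a random instance fails within $n$ queries with probability at most $0.01$.*

*Proof.* For this proof, let the game continue after (c). This does not change whether a first failure occurs.

*Failure (c).* Given the graphs and the history, positions of unknown vertices remain independent and uniform. For one query and one vertex, (c) has probability at most $e^{-cm}$. A union bound gives $2n^{12}e^{-cm}\le1/n$.

*Failure (b).* Fix a stage and condition on the history before it. Generate its edges only when a vertex is opened. To do so, draw upward and non-upward marks from independent Poisson processes of intensity $me^{-a}\,\mathrm da$. Send each to a uniform vertex of the appropriate layer. Discard edges sent to previously opened vertices, since those pairs have already been examined.

At most $n$ vertices are opened. A repeated endpoint is therefore drawn with probability at most $C(mn)^2n^{-10}$.

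Until that happens, (b) does not occur, and the game agrees with a *tree game* in which every child is a new vertex with a fresh position. In the tree game, define layers by
$$\mathrm{layer}(\text{child})=\max\{\mathrm{layer}(\text{parent})+\omega_e,\ 0\},$$
and do not stop at layer $H$.

*Failure (a).* In the tree game, the apparent marks of visible upward edges have intensity $me^{-\beta}e^{-a}\,\mathrm da$. Those of the other edges have intensity $me^{-a}\,\mathrm da$. The ratio does not depend on $a$. By the marking theorem, the signs of visible edges are independent of all apparent marks, positions and invisible edges. They are i.i.d., with
$$\mathbb P(\omega=1)=\frac{e^{-\beta}}{1+e^{-\beta}},\qquad\mathbb Ee^{\beta\omega}=1 .$$

The tree game inspects these signs only in audits. Condition on the algorithm's randomness and on the public history of the stage, excluding its final disclosure. The signs of visible child edges of unaudited vertices then retain their i.i.d. law.

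If a selected vertex lies in layer $H$, some terminal segment of its ancestral path has sign sum at least $H$. At most $H/4$ vertices are audited, and the path contains at most one child edge of each. The remaining edges are visible, and their signs sum to at least $3H/4$. By Markov's inequality, this has conditional probability at most $e^{-3\beta H/4}=n^{-6}$. There are at most $n^2$ pairs of a selected vertex and a terminal segment.

Summing over $K\le n$ stages, the total failure probability is at most $n^{-1}+Cm^2n^{-7}+n^{-3}\le0.01$. ∎

#### A.3.5 Oracle count

Let $Q_0=\lfloor KH/(200\eta)\rfloor$. Since $\zeta\ge\sqrt\varepsilon$ and $KH\le K_0L/\varepsilon$, we have $Q_0+1\le n$.

Run a correct algorithm, and treat its output as one more query. By Proposition A.6, with probability at least $0.495$ the instance is good and the output satisfies $\tau_K(x_K)>0$.

If this happens within $Q_0$ calls, Lemma A.7 shows that the game has failed or has completed all stages. Failure has probability at most $0.01$. Completion needs $KH/8$ heads, which has probability at most $0.04$ by Markov's inequality.

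Thus, with probability at least $0.4$, the instance is good and the algorithm makes more than $Q_0$ calls. On some good instance, its expected number of calls is at least
$$\frac{KH}{500\,\eta}\ge\frac{KH}{500}\Big(\frac\sigma{480\,\zeta}\Big)^q .$$
Finally, $K\ge\ell^{-C}K_0$, $H\ge\ell^{-C}\sqrt{L/\varepsilon}$ and $\zeta\le\ell^C\sqrt\varepsilon$. ∎

### A.4 Proof of Theorem 3.4

Keep $m$ and $K$, but now rescale so that $\varepsilon=c_0^2/m$. By (3), $C_0m^4\le L\le n$. Use (10) with $H=1$ and only two vertices per stage: a root and a top vertex, joined by one edge of mark $1$. Lemma A.4, Lemma A.5 and Proposition A.6 hold with the same proofs.

For a query, let $j-1$ be the largest index $i$ with $(\lambda_i+\tau_i)(x_i)>\rho(x_i)$, or zero if there is none. Every $\Phi_i$ with $i>j$ vanishes at the query, together with its gradient. Put
$$\tilde g=\nabla(V+\psi\Phi_j),\qquad\Phi_{K+1}:=0 .$$
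Then $\tilde g$ depends only on stages before $j$, and $\nabla V$ depends only on stages up to $j$. By (12), their difference has norm at most $\zeta:=Cm^2$. It vanishes unless $u>u_0+D$.

Let $\eta=\min\{1,(480\zeta/\sigma)^q\}$. Answer $\tilde g+(\nabla V-\tilde g)/\eta$ with probability $\eta$ (heads), and $\tilde g$ otherwise. This oracle is independent, and it satisfies Assumption 2.2 as in Lemma A.7.

Make stage $k$ public at the $k$-th head, and consider the simulation that computes $j$ from the public stages alone. Its answers depend only on public data. On a good instance, it agrees with the oracle until some block with $\|x_i\|\le11$ has inner product at least $30$ with a nonpublic vertex. As in Lemma A.8, this has probability at most $1/n$ within $n$ queries.

Outside this event, an output with $\tau_K(x_K)>0$ requires $K$ heads. The count in A.3.5, with $Q_0=\lfloor K/(25\eta)\rfloor$, gives at least
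$$cK/\eta\ge\ell^{-Cq}K_0\,\sigma^q\varepsilon^{-q/2}$$
expected calls. ∎

## B Related Work

### B.1 Non-Log-Concave Sampling

For exact gradients, Chewi et al. (2023) prove FI lower bounds by hiding a bump. Chewi and Wibisono (2026) match their accuracy exponent, and Chen et al. (2026b) improve the dimension dependence. Those algorithms are preferable to ours when gradients are exact.

For stochastic gradients, Sahin et al. (2026b) obtain $\mathcal O(d^2\varepsilon^{-3})$ with small batches under mean-square smoothness. The closest work is Sahin et al. (2026a), from which we take the noise condition, the form of the estimator and (F3). That paper also treats generalized smoothness.

### B.2 Absorbing Gradient Noise

Das et al. (2023) absorb light-tailed gradient noise into a single Brownian increment. Paulin and Whalley (2026) prove Gaussian convolution inequalities, which include Lemma A.2 for zero drift, and apply them to strongly log-concave targets. Lemma A.2 gives such an inequality for the nonlinear semigroup. The mesh in (2) makes it applicable to errors larger than one increment.

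Chen et al. (2026a) obtain high-accuracy samplers under light-tailed noise. They also show that a $p$-th moment bound forces $\Omega(t^{-(q-1)})$ calls for total variation error $t$ on a Gaussian target. Ou and Wang (2026) study tight sampling bounds with stochastic gradients in fixed dimension.

### B.3 Lower-Bound Techniques

Gated chains and rare informative answers come from Carmon et al. (2020) and Arjevani et al. (2023). Forcing an algorithm into a distant, noisy region is also the mechanism of the optimization lower bounds of Fazla et al. (2026). Theorem 3.4 adapts these devices to sampling.

Coupling the exploration of a large random graph with a tree is standard, for example in Childs et al. (2003). Theorem 3.2 adds two ingredients: the direction-dependent shift of exponential edge marks, and a smooth embedding in which this shift is permissible gradient noise.
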